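\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathrm{W}}
\def\B{\mathrm{B}}
\def\p{\mathfrak{p}}
\def\q{\mathfrak{q}}
\def\g{\gamma}
\def\FB{\mathrm{FB}}
\def\n{\mathbf{n}}
\def\Rf{\mathcal{R}}
\def\Er{\mathcal{E}}
\def\Df{\mathcal{D}}
\def\I{\mathcal{I}}
\def\Cn{\mathcal{C}}
\def\der{\,\mathrm{d}}
\def\dist{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Forward-Backward Envelope Gives a First-Order\\ Langevin Sampler on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

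\begin{document}
\maketitle

\begin{abstract}
We study the envelope unadjusted Langevin algorithm of Eftekhari, Vargas and Zygalakis, which uses the forward-backward envelope with parameter $\g$ to sample from a non-smooth log-concave density on a convex body. Their Wasserstein bound grows exponentially in $1/\g$. We show that, with the step size $h=2\g$, the same algorithm reaches accuracy $\varepsilon$ in $\widetilde O(\varepsilon^{-2})$ iterations on every convex body and in $\widetilde O(\varepsilon^{-1})$ iterations on every polytope. Strong convexity, an acceptance step and post-processing are not needed. On polytopes, the discretization error cancels the error of the envelope to leading order. A one-dimensional example shows that the rate $\varepsilon^{-1}$ is optimal for constant steps, and that every fixed ratio $h/\g<2$ requires $\Omega(\varepsilon^{-2})$ iterations.
\end{abstract}

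\section{Introduction}

Bayesian inference and imaging often call for averages with respect to a density $\p\propto e^{-F}$ on $\R^d$, with $d$ too large for quadrature. When $F$ is smooth, a standard tool is the unadjusted Langevin algorithm (ULA), the Euler scheme with step size $h$ for
\begin{equation}
\mathrm{d}X_t=-\nabla F(X_t)\der t+\sqrt2\der W_t .
\end{equation}
In many models, however, $F$ contains a non-smooth penalty and is infinite outside a convex body $K$.

One remedy is to apply ULA to a smooth envelope $F_\g$ of $F$. With the Moreau-Yosida (MY) envelope this gives MYULA \cite{P16,DMP18}. On a convex body, MYULA reaches accuracy $\varepsilon$ in the Wasserstein distance $\W_1$ within $\widetilde O(\varepsilon^{-6})$ iterations \cite{BDMP17}, where $\widetilde O$ hides logarithms. For potentials that are smooth and strongly convex on $K$, Yu, Zhang and Yu \cite{YZY} improved this to $\widetilde O(\varepsilon^{-4})$, and to $\widetilde O(\varepsilon^{-8/3})$ with a randomized kinetic scheme. Xin and Zhang \cite{XZ} recently obtained $\widetilde O(\varepsilon^{-1})$ for MYULA. They assume strong convexity and a globally Lipschitz penalty, which excludes constraints.

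A second remedy is to discretize a diffusion that is reflected at $\partial K$. The projected scheme has complexity $\widetilde O(\varepsilon^{-4})$ on convex bodies \cite{Lam21,Leh23}, and its $\W_1$ error is $\widetilde O(\sqrt h)$ when the boundary and the potential are $C^5$ \cite{NWWZ}. Mirroring each overshoot across the boundary gives weak order one \cite{BGT04,LST23}. These last results need a smooth boundary, smooth coefficients and smooth test functions. There are also samplers whose cost is polylogarithmic in $1/\varepsilon$, such as \cite{KVZ24,LC26}. They rely on rejection steps or on sampling oracles, and lie outside the class of unadjusted methods considered here.

Eftekhari, Vargas and Zygalakis \cite{EVZ} proposed the forward-backward (FB) envelope, which has the same minimizers as $F$, together with an algorithm, EULA, in which $\g$ and $h$ may vary. Their main result, \cite[Theorem 5.1 and Corollary 5.2]{EVZ}, bounds the $\W_1$ error of EULA. For the FB envelope it requires $h=O(\g^2)$, carries a factor $e^{\Omega(1/\g)}$, and does not tend to zero with $\g$ and $h$.

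\paragraph{Contributions.}
We improve this result for the same algorithm, envelope and metric, by taking the much larger step $h=2\g$.
\begin{itemize}
\item On every convex body, the bias is $O(\sqrt h)$ and the complexity is $\widetilde O(\varepsilon^{-2})$, with polynomial constants.
\item On every polytope, the bias is $\widetilde O(h)$ and the complexity is $\widetilde O(\varepsilon^{-1})$. To our knowledge, the best previous rate for an envelope-based Langevin method under hard constraints was $\widetilde O(\varepsilon^{-8/3})$. We also know of no earlier first-order bound for the mirror scheme on general polytopes, even for the uniform distribution.
\item Both bounds hold for all nonincreasing schedules. A lower bound shows that order one is optimal, and that it is lost for every fixed ratio $h/\g<2$.
\end{itemize}
The main difficulty lies where two facets meet. There the mirror map does not preserve volume, and solutions of the Neumann problem can have unbounded second derivatives. We show that the leading error is symmetric about the bisector of the two facets, and that symmetric functions satisfy a second-order estimate in every convex wedge.

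\paragraph{Organization.}
Section~\ref{sec:problem} lists our assumptions. Section~\ref{sec:FB} recalls the FB envelope and states the lower bound. Section~\ref{sec:main} presents the main theorem, which is proved in Section~\ref{sec:proof} and applied to two examples in Section~\ref{sec:ex}. The supporting results are proved in the appendices.

\section{Statement of the Problem}\label{sec:problem}

The target is $\p\propto e^{-F}$, where $F=f+g$ and $g=\bar g+1_K$. Here $1_K$ is zero on $K$ and infinite elsewhere. We write $|\cdot|$ for the Euclidean norm and $\B(x,r)$ for its balls.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $K\subset\R^d$ is compact and convex, and $\B(0,r)\subset K\subset\B(0,R)$ with $r>0$.
\item[(ii)] $f\in C^2(\R^d)$ and $0\preceq\nabla^2f\preceq\lambda_2I$.
\item[(iii)] $\bar g$ is convex, and the restriction of $F$ to $K$ is $G$-Lipschitz.
\end{enumerate}
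\end{assumption}

Every target allowed by \cite[Assumption 2.1]{EVZ} is covered. Indeed, a continuous convex function that is finite on $K$ is Lipschitz there. Moreover, as in \cite{EVZ}, a convex $C^2$ function $\bar f$ may be modified outside $K$. To obtain (ii), multiply it by a smooth cutoff equal to one on $\B(0,2R)$, and add a large multiple of $\varphi(|x|)$, where $\varphi\in C^2$ vanishes on $[0,R]$ and $0<\varphi''\le1$ beyond $R$. We do not need the third derivatives used in \cite{EVZ}.

Our bounds involve the inverse length
\begin{equation}
\Gamma:=\frac{d+GR}{r}+\sqrt{\frac{\lambda_2R}{r}},
\end{equation}
which satisfies $\Gamma\ge\max(G,d/r,\sqrt{\lambda_2})$ and $R\Gamma\ge1$. Throughout, $\zeta,\zeta_1,\zeta_2,\dots$ are independent standard Gaussian vectors, and $H_s\phi(x):=\E\phi(x+\sqrt{2s}\,\zeta)$ is the heat semigroup. We use the same symbol for a measure and its density, and we use the dual formula $\W_1(\mu,\mu')=\sup\int\phi\der(\mu-\mu')$ over $1$-Lipschitz functions $\phi$. For a closed convex set $\Cn$, let $P_\Cn$ be the projection onto $\Cn$ and let $\Rf_\Cn:=2P_\Cn-I$ be the \emph{mirror map}. It is nonexpansive and fixes every point of $\Cn$.

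\section{Forward-Backward Envelope and the Limitation of Small Steps}\label{sec:FB}

Let $g_\g(x):=\min_z\{g(z)+|x-z|^2/(2\g)\}$, and let $P_{\g g}(x)$ be the minimizer. For $\g\lambda_2<1$, the FB envelope and its gradient are \cite{STP17}
\begin{align}
F^\FB_\g(x)&:=f(x)-\tfrac\g2|\nabla f(x)|^2+g_\g(x-\g\nabla f(x)),\nonumber\\
\nabla F^\FB_\g(x)&=\g^{-1}\big(I-\g\nabla^2f(x)\big)\big(x-P_{\g g}(x-\g\nabla f(x))\big).\label{eq:gradFB}
\end{align}
With this envelope, the algorithm of \cite{EVZ} is
\begin{equation}
x_{k+1}=x_k-h_k\nabla F^\FB_{\g_k}(x_k)+\sqrt{2h_k}\,\zeta_{k+1}.\tag{EULA}\label{eq:eula}
\end{equation}
We denote the law of $x_k$ by $\q_k$. When $f=0$, this is also MYULA.

The analyses in \cite{BDMP17,EVZ,YZY} compare $\q_k$ with $\p_\g\propto e^{-F_\g}$, and then $\p_\g$ with $\p$. Even for the uniform distribution on an interval, $\p_\g$ moves a mass of order $\sqrt\g$ from the bulk to the outside of $K$, and $\W_1(\p_\g,\p)$ has order $\sqrt\g$; see also \cite{YZY}. The next result shows that the chain inherits this error unless $h/\g$ is close to $2$.

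\begin{prop}[\textsc{Lower bounds}]\label{prop:lower}
Let $K=[-1,1]$ and $f=\bar g=0$, and run \eqref{eq:eula} from $x_0=0$ with constant parameters $0<h\le2\g\le1$. Then
\begin{equation}
\lim_{k\to\infty}\W_1(\q_k,\p)\ge\frac h3+\Big(2-\frac h\g\Big)\frac{\sqrt\g}{72}.\label{eq:lower}
\end{equation}
If $\W_1(\q_k,\p)\le\varepsilon\le1/4$ for all $k\ge k_*$, then $k_*\ge c\max\{\varepsilon^{-1},(2-h/\g)^2\varepsilon^{-2}\}$ for a universal $c>0$.
\end{prop}

\section{EULA with the Step Size $2\g$}\label{sec:main}

When $F=1_K$ and $h=2\g$, the deterministic part of \eqref{eq:eula} is the mirror map $\Rf_K$. For general $F$ it is close to the reflected resolvent $2P_{\g F}-I$. The reading of $h/\g$ as a relaxation parameter is due to Pereyra \cite{P16}, who chose $h=\g$. The relaxation parameter $2$ appears in the implicit schemes of \cite{HSR21,KDAPSZ}, which are exact for Gaussian targets. For polytopes, our bound involves two further parameters.

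\begin{defn}[\textsc{Parameters of a polytope}]\label{def:A}
Let $K=\{x:D_i(x)\ge0\text{ for all }i\}$, with one function $D_i(x)=b_i-\ip{\n_i}{x}$, $|\n_i|=1$, for each facet. Let $\delta_1(x)\le\delta_2(x)\le\delta_3(x)$ be the three smallest of the numbers $D_i(x)$, with $\delta_3=\infty$ if $d=1$.
\begin{enumerate}
\item[(i)] $2\alpha_K$ is the smallest opening angle of the wedges $\{D_i\ge0,D_j\ge0\}$ formed by non-parallel facets, and $\alpha_K=\pi/2$ if $d=1$.
\item[(ii)] $A$ is the smallest number $A\ge\Gamma$ such that, for $q=1,2,3$ and all $0<a_1\le\dots\le a_q$,
\begin{equation}
\p(\delta_1\le a_1,\dots,\delta_q\le a_q)\le A^qa_1\cdots a_q.\label{eq:A}
\end{equation}
\end{enumerate}
\end{defn}

The number $A$ is finite for every polytope, simple or not. If at most three facets share a point, their normals are distinct extreme rays of a pointed cone, hence linearly independent. The corresponding slabs then meet $K$ in a set of volume $O(a_1\cdots a_q)$. If the facets share no point, that set is empty unless $a_q$ exceeds a positive constant, and the bound for $q-1$ applies.

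\begin{thm}[\textsc{Iteration complexity of EULA}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $x_0\in K$. Run \eqref{eq:eula} with a nonincreasing sequence
\[
0<h_k=2\g_k\le\frac1{64\Gamma^2}.
\]
Put $t_k:=\sum_{i<k}h_i$ and $T:=256R^2$. Then, for every $k\ge0$,
\begin{equation}
\W_1(\q_k,\p)\le C\Big(R\,2^{-t_k/T}+\max_{0\le j\le k}2^{-(t_k-t_j)/T}\,\Er(h_j)\Big)\label{eq:main}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] $K$ is any convex body, $\Er(h)=R^3r^{-1}\Gamma^2\sqrt h$, and $C$ is universal.
\item[(ii)] $K$ is any polytope, $\Er(h)=d^3R^2A^3\,h\log^4\frac1{h\Gamma^2}$, and $C$ is bounded by a universal polynomial in $1/\alpha_K$.
\end{enumerate}
\end{thm}

From now on, $\lesssim$ and $O(\cdot)$ hide a universal constant. In statements about polytopes they may also hide a polynomial in $1/\alpha_K$.

\begin{corr}[\textsc{Constant and decreasing steps}]\label{cor}
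Let $0<\varepsilon\le R$. With a suitable constant step $h=2\g$, we have $\W_1(\q_k,\p)\le\varepsilon$ for all $k\ge k_*$, where
\[
k_*=\widetilde O\Big(\frac{R^8\Gamma^4}{r^2\varepsilon^2}\Big)\ \text{ on convex bodies},\qquad
k_*=\widetilde O\Big(\frac{d^3R^4A^3}{\varepsilon}\Big)\ \text{ on polytopes}.
\]
The schedule $h_k=2\g_k=2T/(k+128T\Gamma^2)$, which depends on neither $\varepsilon$ nor $A$, gives $\W_1(\q_k,\p)\lesssim\Er(h_k)$ for all $k$. The error then decays as $k^{-1/2}$ on convex bodies and as $k^{-1}\log^4k$ on polytopes.
\end{corr}

\begin{proof}
For a constant step, take the largest allowed $h$ with $C\Er(h)\le\varepsilon/2$, and $k\ge(T/h)\log_2(2CR/\varepsilon)$. For the decreasing schedule, $t_k-t_j\ge2T\log(h_j/h_k)$, so $2^{-(t_k-t_j)/T}\le h_k/h_j$. It remains to note that $\Er(h)/h$ is decreasing in $h$, and that $Rh_k/h_0=64R\Gamma^2h_k\lesssim\Er(h_k)$.
\end{proof}

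\begin{remark}[\textsc{Scope}]
By Proposition~\ref{prop:lower}, the dependence on $h$ in case (ii), and the resulting dependence on $\varepsilon$ for constant steps, are optimal up to logarithms. We do not know whether order one holds on every convex body; note that $A$ cannot be bounded in terms of $d,r,R,G$ alone. The powers of $d$ are not optimized, and some earlier bounds have smaller ones. Finally, \cite[Theorem 5.1]{EVZ} is stated for a general class of envelopes. We treat the FB envelope, which includes the MY envelope when $f=0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main} (Iteration Complexity of EULA)}\label{sec:proof}

In what follows, $h=2\g\le1/(64\Gamma^2)$. In this range, both choices of $\Er$ are increasing and satisfy
\begin{equation}
\Er(h)\ge R^2\Gamma^3h,\qquad\sum_{i\ge0}\Er(2^{-i}h)\lesssim\Er(h).\label{eq:E}
\end{equation}
We compare \eqref{eq:eula} with the \emph{ideal chain}, whose transition kernel is
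\[
Q_h\phi:=(H_h\phi)\circ S_h,\qquad S_h:=2P_{\g F}-I.
\]
The map $S_h$ is nonexpansive, so $Q_h$ does not increase Lipschitz constants or $\W_1$ distances. The ideal chain is \eqref{eq:eula} for the splitting $F=0+F$, so the moment bounds below apply to it as well.

\begin{lem}[\textsc{Stability}]\label{lem:stab}
For every $x\in\R^d$,
\begin{equation}
|x-h\nabla F^\FB_\g(x)-S_h(x)|\le3h\lambda_2\big(\dist(x,K)+hG\big).\label{eq:close}
\end{equation}
If $|x_0|\le3R$ and the steps are as in Theorem~\ref{thm:main}, then
\begin{align}
&\E|x_k|^2\le16R^2,\qquad\E(|x_k|-3R)_+\le\frac8r\sum_{j<k}h_je^{-(k-j)},\label{eq:mom}\\
&\sum_{j=a}^{k-1}\E\dist(x_j,K)\lesssim R^2\Gamma\qquad\text{whenever }t_k-t_a\le T.\label{eq:occ}
\end{align}
\end{lem}

The next lemma is a form of a known shift-coupling estimate \cite{ATW06,FMTT18,AT23}.

\begin{lem}[\textsc{Gradient estimate}]\label{lem:grad}
Let $Y_0=y$ and $Y_i=\Theta_i(Y_{i-1}+\sqrt{2s_i}\,\zeta_i)$ for $1\le i\le m$, where each $\Theta_i$ is nonexpansive. Let $t=\sum s_i$, let $v$ be Lipschitz, and put $V(y):=\E_yv(Y_m)$. Then, for every $c\in\R$,
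\[
\limsup_{y'\to y}\frac{|V(y')-V(y)|}{|y'-y|}\le\Big(\frac{\E_y(v(Y_m)-c)^2}{2t}\Big)^{1/2}.
\]
\end{lem}

We never use $\p_\g$. Our reference measure $\nu_h$ is a Gaussian blur of a measure $\pi_h$ supported on $K$:
\[
\Psi_h(x):=\min_z\Big\{F(z)+\frac{|x-z|^2}{2\g}\Big\}-\frac{\dist(x,K)^2}{2\g},\qquad
\pi_h\propto e^{-\Psi_h-1_K},\qquad\nu_h:=\pi_hH_h.
\]
Set $\nu_0=\pi_0=\p$. Let $\sigma_h$ be the surface measure on $\partial K$ weighted by the density $\pi_h$, and let $\n$ be the outer unit normal, which is defined $\sigma_h$-almost everywhere.

\begin{lem}[\textsc{Reference measure}]\label{lem:ref}
The function $\Psi_h$ is convex on $K$, its gradient is Lipschitz, and
\begin{equation}
S_h=\Rf_K-h\nabla\Psi_h,\qquad|\nabla\Psi_h|\le G,\qquad\pi_h\le2\p,\qquad\sigma_h(\partial K)\le\Gamma.\label{eq:ref}
\end{equation}
For every Lipschitz function $U$ and $s>0$,
\begin{equation}
\frac{\mathrm d}{\mathrm ds}\int H_sU\der\pi_h=\int\partial_\n H_sU\der\sigma_h+\int\ip{\nabla H_sU}{\nabla\Psi_h}\der\pi_h.\label{eq:green}
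\end{equation}
Moreover, $\W_1(\pi_hH_s,\pi_hH_{s'})\le2\Gamma|s-s'|$ for $s,s'\ge0$, and $\W_1(\nu_h,\nu_{h'})\lesssim R\Gamma^2(h-h')$ for $0\le h'\le h$.
\end{lem}

The failure of $\nu_h$ to be invariant is measured by
\[
\Df_h(u):=\int u\circ S_h\der\nu_h-\int u\der\pi_h,\qquad\text{since}\quad\nu_hQ_h\psi-\nu_h\psi=\Df_h(H_h\psi).
\]
The following estimate is the core of the paper.

\begin{prop}[\textsc{Discretization error}]\label{prop:def}
Let $\phi$ be $1$-Lipschitz, let $N\ge1$ and $\eta_1,\dots,\eta_{N-1}\in[h/2,h]$, and put $u:=H_hQ_{\eta_1}\cdots Q_{\eta_{N-1}}\phi$ and $\ell:=\log\frac1{h\Gamma^2}$.
\begin{enumerate}
\item[(i)] For every convex body, $|\Df_h(u)|\lesssim Rr^{-1}\Gamma^2h^{3/2}$.
\item[(ii)] If $K$ is a polytope and $3200\,d\ell hA^2\le\sin^2\alpha_K$, then $|\Df_h(u)|\lesssim d^3\ell^4A^2\big(A+(Nh)^{-1/2}\big)h^2$.
\end{enumerate}
\end{prop}

We now prove the theorem. Write $w_k:=\W_1(\q_k,\p)$, and let $\bar\Er_k$ be the maximum in \eqref{eq:main}. By \eqref{eq:mom} we have $w_k\le5R$, which settles the case $t_k<T$. If $t_k\ge T$, choose $a<k$ with $T/2\le t_k-t_a\le T$, and put $\mathcal Q:=Q_{h_a}\cdots Q_{h_{k-1}}$. Then
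\begin{equation}
w_k\le\W_1(\q_k,\q_a\mathcal Q)+\W_1(\q_a\mathcal Q,\p\mathcal Q)+\W_1(\nu_{h_a}\mathcal Q,\nu_{h_k})+\W_1(\p,\nu_{h_a})+\W_1(\nu_{h_k},\p).\label{eq:tri}
\end{equation}
The last two terms are $O(\Er(h_a))$ by Lemma~\ref{lem:ref} and \eqref{eq:E}.

For the first term, drive both chains by the same noise. By \eqref{eq:close}, \eqref{eq:occ} and \eqref{eq:E},
\[
\W_1(\q_k,\q_a\mathcal Q)\le3h_a\lambda_2\sum_{j=a}^{k-1}\big(\E\dist(x_j,K)+h_jG\big)\lesssim R^2\Gamma^3h_a\le\Er(h_a).
\]

For the second term, let $\phi$ be $1$-Lipschitz. Then $\mathcal Q\phi$ is $1$-Lipschitz on $\R^d$. On $\B(0,3R)$ its Lipschitz constant is at most $4R/\sqrt T=1/4$, by Lemma~\ref{lem:grad} with $c=\phi(0)$ and \eqref{eq:mom}. Projecting $x_a$ onto this ball gives
\[
\W_1(\q_a\mathcal Q,\p\mathcal Q)\le\tfrac14w_a+\E(|x_a|-3R)_+\le\tfrac14w_a+O(\bar\Er_a),
\]
where we used \eqref{eq:mom} and $h_j/r\le\Er(h_j)\le2^{a-j}\bar\Er_a$ for $j<a$.

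For the third term, split $[a,k)$ into the intervals on which $h_j\in(2^{-i-1}h_a,2^{-i}h_a]$, $i\ge0$. Let $[b,b')$ be one of them, and put $u_j:=H_{h_j}Q_{h_{j+1}}\cdots Q_{h_{b'-1}}\phi$. Telescoping, as is usual in weak error analysis \cite{TT90}, gives
\[
\big|\nu_{h_b}Q_{h_b}\cdots Q_{h_{b'-1}}\phi-\nu_{h_{b'}}\phi\big|\le\sum_{j=b}^{b'-1}\Big(|\Df_{h_j}(u_j)|+\W_1(\nu_{h_j},\nu_{h_{j+1}})\Big)\lesssim\Er(h_b).
\]
Here we used Lemma~\ref{lem:ref}, Proposition~\ref{prop:def} with $N=b'-j$, and the bounds $\sum_jh_j\le T$ and $\sum_j\sqrt{h_j/(b'-j)}\lesssim\sqrt T$. In case (ii), the smallness condition of Proposition~\ref{prop:def} holds for all these steps if it holds for $h_b$. If it fails for $h_b$, then $\Er(h_b)\gtrsim R^2A\ge R$, while the left-hand side is $O(R)$ by \eqref{eq:mom} and Lemma~\ref{lem:ref}. Since the kernels do not increase $\W_1$, the errors of the intervals add up, and their sum is $O(\Er(h_a))$ by \eqref{eq:E}.

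Thus \eqref{eq:tri} yields $w_k\le w_a/4+C_1\bar\Er_a$ with $C_1\lesssim1$. We also have $\bar\Er_a\le2\bar\Er_k$ and $2^{-t_a/T}\le2\cdot2^{-t_k/T}$. Induction on $k$ now gives \eqref{eq:main} with $C=\max(10,4C_1)$.\qed

\section{Examples}\label{sec:ex}

Both experiments in \cite{EVZ} take place on a box, which we translate so that it contains $\B(0,r)$. For $d\ge2$ we then have $\alpha_K=\pi/4$, so the constant in Theorem~\ref{thm:main}(ii) is universal, and
\[
A\le\max\{\Gamma,\,2d(G+1/r)\}.
\]
Indeed, the joint density of any $q$ coordinates has a $G$-Lipschitz logarithm on a box with sides at least $2r$, so it is at most $(G+1/r)^q$. If two opposite facets occur in \eqref{eq:A}, the larger of their thresholds is at least $r$, and that constraint can be dropped. A union bound over at most $(2d)^q$ tuples of facets gives the claim.

\paragraph{Truncated Gaussian.} Here $f$ is a convex quadratic and $\bar g=0$. Corollary~\ref{cor} gives $\widetilde O(\varepsilon^{-1})$ iterations, against $\widetilde O(\varepsilon^{-4})$ for the Euler scheme in \cite{YZY}.

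\paragraph{Tomographic reconstruction.} Here $f$ is a rank-deficient least-squares term and $\bar g$ is a total-variation penalty. The potential is neither smooth nor strongly convex, and the complexity is again $\widetilde O(\varepsilon^{-1})$.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}

Put $\tau:=h/\g\in(0,2]$ and $\beta:=1-\tau$. The deterministic step $S$ is the identity on $K$, and $S(\pm(1+t))=\pm(1+\beta t)$ for $t>0$. Thus $|S(x)|\le|x|$, and $|S(x)|\le|x|-1$ for large $|x|$. It follows that $\cosh(x/2)$ satisfies a geometric drift condition. The transition density is positive and continuous, so the chain converges, in total variation weighted by $\cosh(x/2)$, to an invariant law with exponential moments \cite[Theorem 15.0.1]{MT09}. Let $X$ have this law, let $w$ be its $\W_1$ distance to $\p$, and put $Y:=S(X)$ and $Z:=(|X|-1)_+$. Invariance means that $\E\phi(X)=\E H_h\phi(Y)$.

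The choice $\phi=x^2$ gives $\E X^2=\E Y^2+2h$, that is,
\begin{equation}
2\E Z+(2-\tau)\E Z^2=2\g.\label{eq:l1}
\end{equation}
For $\phi=(x^2-1)^2$ we have $H_h\phi=\phi+12hx^2+12h^2-4h$. Since $1-\beta^3\ge3\tau/4$, this gives
\begin{align*}
12h\big(\E X^2-\tfrac13-h\big)&=\E\big[4(1-\beta^2)Z^2+4(1-\beta^3)Z^3+(1-\beta^4)Z^4\big]\\
&\ge4\tau(2-\tau)\E Z^2+3\tau\E Z^3.
\end{align*}
Now $X^2-Z^2+\g Z$ is a $3$-Lipschitz function of $X$ whose mean under $\p$ is $1/3$. Also $Z^2\le\g Z+Z^3/(4\g)$. Hence
\begin{equation}
3w\ge h+\frac{(2-\tau)\E Z^2}{3\g}.\label{eq:l2}
\end{equation}
If $(2-\tau)\E Z^2\ge\g$, this already implies \eqref{eq:lower}. Otherwise $\E Z\ge\g/2$ by \eqref{eq:l1}.

Let $\rho_s$ be the density of $Y+\sqrt{2s}\,\zeta$. Then $\rho_h$ is the density of $X$, and $\rho_s\ge\rho_h/\sqrt2$ for $h\le s\le2h$. For $c\in\R$, invariance applied to the $1$-Lipschitz function $\phi=H_h|\cdot-c|$ gives
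\[
\sqrt2\,h\rho_h(c)\le2\int_h^{2h}\rho_s(c)\der s=\E\phi(X)-\E\phi(Y)\le\tau\E Z\le h.
\]
So $\rho_h\le1$, and $\E Z\le a^2+\E Z^2/a$ for all $a>0$. Taking $a=\sqrt\g/2$ yields $\E Z^2\ge\g^{3/2}/8$, and \eqref{eq:lower} follows from \eqref{eq:l2}.

Finally, $\E x_k^2\le2kh$, so testing with $|x|$ gives $\W_1(\q_k,\p)\ge\frac12-\sqrt{2kh}$. Hence $k_*\ge1/(32h)$. By \eqref{eq:lower}, $h\le3\varepsilon$ and $(2-\tau)^2h\le2(72\varepsilon)^2$, which proves the last claim.\qed

\section{Proof of Lemma~\ref{lem:stab}}

Put $z:=P_{\g g}(x-\g\nabla f(x))\in K$, $v:=x-z$ and $J:=P_{\g F}(x)$. By \eqref{eq:gradFB},
\[
x^+:=x-h\nabla F^\FB_\g(x)=z-(I-h\nabla^2f(x))v.
\]
The optimality condition for $J$ reads $J=P_{\g g}(x-\g\nabla f(J))$, so $|z-J|\le\g\lambda_2|x-J|$. We can also write $F$ as $1_K$ plus a $G$-Lipschitz convex function on $\R^d$. This shows that $J=P_K(x-\g\xi)$ for some $|\xi|\le G$, whence
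\begin{equation}
|P_{\g F}(x)-P_K(x)|\le\g G.\label{eq:JP}
\end{equation}
Since $x^+-S_h(x)=2(z-J)+h\nabla^2f(x)v$ and $|v|\le2|x-J|$, we obtain \eqref{eq:close}.

Next, $v-\g(\nabla f(x)-\nabla f(z))\in\g\partial F(z)$. For $v\ne0$, the subgradient inequality at the point $rv/|v|\in K$ gives $\ip vz\ge(r-hR\lambda_2)|v|-hGR$, and this is trivial for $v=0$. Because $0\preceq I-h\nabla^2f\preceq I$ and $hR\lambda_2\le r/64$,
\begin{equation}
|x^+|^2\le|x|^2-4\ip vz+2hR\lambda_2|v|\le|x|^2-3r\dist(x,K)+4hGR.\label{eq:lyap}
\end{equation}
We have $hG\le r/64$. The right-hand side is therefore at most $|x|^2-r|x|$ if $|x|\ge2R$, and at most $(5R/2)^2$ otherwise. Thus $|x^+|\le\max(3R,|x|)-r/2$.

Consequently, $Z_k:=(|x_k|-3R)_+$ satisfies $Z_0=0$ and $Z_{k+1}\le(Z_k-r/2+\sqrt{2h_k}|\zeta_{k+1}|)_+$. Hence
\[
Z_k\le\max_{j<k}(\Sigma_j)_+,\qquad\Sigma_j:=\sum_{i=j}^{k-1}\big(\sqrt{2h_i}\,|\zeta_{i+1}|-r/2\big).
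\]
Each summand has mean at most $-r/4$. With $\theta_j:=r/(8h_j)$, Gaussian concentration gives
\[
\E e^{\theta_j\Sigma_j}\le e^{(k-j)(\theta_j^2h_j-\theta_jr/4)}=e^{-(k-j)r^2/(64h_j)}\le e^{-(k-j)}.
\]
So $\E Z_k\le\sum_j\theta_j^{-1}e^{-(k-j)}$ and $\E Z_k^2\le\sum_j2\theta_j^{-2}e^{-(k-j)}\le r^2$, which proves \eqref{eq:mom}. Summing \eqref{eq:lyap} along the chain gives $3r\sum_{j=a}^{k-1}\E\dist(x_j,K)\le16R^2+(2d+4GR)T$, which proves \eqref{eq:occ}.\qed

\section{Proof of Lemma~\ref{lem:grad}}

Let $Y_0'=y'$ and $Y_i'=\Theta_i(Y'_{i-1}+w_i+\sqrt{2s_i}\,\zeta_i)$. Here $w_i$ points from $Y'_{i-1}$ to $Y_{i-1}$ and has length $\min(|Y_{i-1}-Y'_{i-1}|,\,s_i|y-y'|/t)$. Since the maps are nonexpansive, $Y'_m=Y_m$. Under the density
\[
Z:=\prod_{i=1}^m\exp\Big(-\frac{\ip{w_i}{\zeta_i}}{\sqrt{2s_i}}-\frac{|w_i|^2}{4s_i}\Big),
\]
the process $Y'$ has the law of the unshifted chain started at $y'$. Hence $V(y')-V(y)=\E[(Z-1)(v(Y_m)-c)]$. Conditioning one step at a time gives $\E(Z-1)^2\le e^{|y-y'|^2/(2t)}-1$. The claim follows from the Cauchy--Schwarz inequality.\qed

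\section{Proof of Lemma~\ref{lem:ref}}

On $K$, the function $\Psi_h$ is the Moreau envelope of $F$, which is convex. On $\R^d$ we have $\nabla\Psi_h=(P_K-P_{\g F})/\g$. This gradient is Lipschitz, and \eqref{eq:JP} gives the first two claims in \eqref{eq:ref}.

The derivative in $\g$ of the Moreau envelope is $-|x-P_{\g F}(x)|^2/(2\g^2)$, which lies in $[-G^2/2,0]$ for $x\in K$. As in \cite{DMP18}, it follows that $|\log(\pi_h/\pi_{h'})|\le G^2(h-h')/4$ on $K$. Hence $\pi_h\le2\p$ and $\W_1(\pi_h,\pi_{h'})\lesssim RG^2(h-h')$.

Since $\ip x\n\ge r$ on $\partial K$, the divergence theorem gives
\begin{equation}
r\int\Phi\der\sigma_h\le\int\big(d\,\Phi+\ip x{\nabla\Phi}-\Phi\ip x{\nabla\Psi_h}\big)\der\pi_h\le r\Gamma\int\Phi\der\pi_h\label{eq:trace}
\end{equation}
for every Lipschitz $\Phi\ge0$ with $\ip x{\nabla\Phi}\le0$. The choice $\Phi=1$ completes \eqref{eq:ref}. Equation \eqref{eq:green} is Green's formula applied to $\partial_sH_sU=\Delta H_sU$. If $U$ is $1$-Lipschitz, its right-hand side is at most $2\Gamma$ in absolute value. The two Wasserstein bounds follow.\qed

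\section{Proof of Proposition~\ref{prop:def}}

We drop the subscript $h$, and write $\Rf:=\Rf_K$ and $U:=u\circ\Rf$. Both $u$ and $U$ are $1$-Lipschitz, they agree on $K$, and $\|\nabla^2u\|\le h^{-1/2}$ in operator norm. By \eqref{eq:ref} and \eqref{eq:green},
\begin{equation}
\Df(u)=\int_0^h\!\!\int\partial_\n H_sU\der\sigma\der s+\int_0^h(I_s-I_0)\der s-h(I'-I_0)+\mathrm{Rem},\label{eq:dec}
\end{equation}
where
\begin{gather*}
I_s:=\int\ip{\nabla H_sU}{\nabla\Psi}\der\pi,\qquad I':=\int\ip{(\nabla u)\circ\Rf}{\nabla\Psi}\der\nu,\\
\mathrm{Rem}:=\int\big(u\circ(\Rf-h\nabla\Psi)-U+h\ip{(\nabla u)\circ\Rf}{\nabla\Psi}\big)\der\nu.
\end{gather*}
We call the first term in \eqref{eq:dec} the \emph{wall term}, and the others the \emph{drift terms}.

As in \cite{XZ}, the curvature of the envelope will enter only through averages. Almost everywhere on $K$, the Frobenius norm of $\nabla^2\Psi$ is at most $\Delta\Psi$, by convexity. For every Lipschitz $\Lambda\ge0$, integration by parts gives
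\begin{equation}
\int\Lambda\,\Delta\Psi\der\pi\le G\int\Lambda\der\sigma+G\int(|\nabla\Lambda|+G\Lambda)\der\pi.\label{eq:curv}
\end{equation}

\subsection{Convex bodies}

\paragraph{Drift terms.} A scalar or vector field $m$ of bounded variation satisfies $\|H_sm-m\|_{L^1}\le\sqrt{2s}\,|Dm|(\R^d)$. Extended by zero outside $K$, the density $\pi$ has total variation at most $G+\Gamma$. The field $\pi\nabla\Psi$ has total variation at most $4G\Gamma$, by \eqref{eq:curv} with $\Lambda=1$. Therefore
\[
|I_s-I_0|\le\|H_s(\pi\nabla\Psi)-\pi\nabla\Psi\|_{L^1}\lesssim\Gamma^2\sqrt h,\qquad|I'-I_0|\le G\|\nu-\pi\|_{L^1}\lesssim\Gamma^2\sqrt h.
\]
Also $|\mathrm{Rem}|\le G^2h^{3/2}$. So the drift terms are $O(\Gamma^2h^{3/2})$.

\paragraph{Wall term.} Let $p\in\partial K$ have a unique normal $\n$, and let $\Cn\supset K$ be the supporting half-space at $p$. Put $\beta:=\sqrt{2s}$ and $x:=p+\beta\zeta=p+w+t\n$, with $w\perp\n$. The function $u\circ\Rf_\Cn$ is even across $\partial\Cn$, so $\partial_\n H_s(u\circ\Rf_\Cn)(p)=0$. Hence
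\begin{equation}
|\partial_\n H_sU(p)|\le\frac2\beta\,\E\Big[\frac{|t|}\beta\,|a|\Big],\qquad a:=P_\Cn x-P_Kx.\label{eq:w1}
\end{equation}
Let $\mu$ be the gauge of $K$, which is convex and $(1/r)$-Lipschitz, and let
\[
b(v):=\mu(p+v)-1-\ip v\n/\ip p\n.
\]
Then $b$ is convex and nonnegative. If $\ip v\n\le0$, then $\dist(p+v,K)\le R(\mu(p+v)-1)_+\le Rb(v)$. In particular, $|a|\le Rb(\beta\zeta)$ when $t\le0$.

Suppose that $t>0$, and let $w'$ be an independent copy of $w$. The variational inequality for $P_Kx$ implies that $\ip{x-P_Kx}{z-P_Kx}\le|x-P_Kx|\dist(z,K)$ for all $z$. For $z=p+w+w'$, this gives
\[
|a|^2+t\ip a\n+\ip a{w'}\le(|a|+t)\,Rb(w+w').
\]
Note that $\ip a\n\ge0$. Integrating over the event $\{\ip a{w'}\ge0\}$ therefore yields
\[
\tfrac13|a|\big(|a|+\min(t,\beta)\big)\le(|a|+t)\,R\,\E_{w'}b(w+w'),
\]
so $|a|\le3R\max(1,t/\beta)\,\E_{w'}b(w+w')$.

Insert these two bounds into \eqref{eq:w1}. For $t\le0$, the density of $t$ multiplied by $|t|/\beta$ is at most a constant times the density of $\sqrt2\,t$. In both cases, Jensen's inequality lets us add independent noise until the covariance is $2\beta^2I$. We obtain
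\[
|\partial_\n H_sU(p)|\lesssim\frac R\beta\,\E b(\sqrt2\beta\zeta)=\frac R\beta\,\Phi(p),\qquad\Phi:=H_{2s}\mu-\mu\ge0.
\]
Since $\ip x{\nabla\mu(z)}\le\mu(x)$, with equality for $z=x$, we have $\ip x{\nabla\Phi(x)}\le0$. So \eqref{eq:trace} and Lemma~\ref{lem:ref} give $\int\Phi\der\sigma\le\Gamma\int\Phi\der\pi\le4s\Gamma^2/r$. The wall term is thus $O(Rr^{-1}\Gamma^2h^{3/2})$, which proves (i).

\subsection{Polytopes}

Set
\[
L:=10\sqrt{d\ell},\qquad M:=\sqrt{2h}\,L,\qquad M':=\frac M{\sin\alpha_K},\qquad\Lambda_q:=L^2\Big(\frac1{M+\delta_q}+\Gamma+\frac1{\sqrt{Nh}}\Big),\quad q=2,3.
\]
The hypothesis of (ii) says that $4M'A\le1$. In particular, $M<r$ and $GM'\le1$. Note also that $e^{-\ell}=h\Gamma^2$ and $\ell>4$. Gaussian concentration gives
\begin{equation}
\E\big[1+|\zeta|^2;\,|\zeta|>L\big]\lesssim e^{-10\ell}.\label{eq:tail}
\end{equation}
We use the following locality property repeatedly. If $y\in K\subset\Cn$ and $K\cap\B(y,\varrho)=\Cn\cap\B(y,\varrho)$, then $\Rf=\Rf_\Cn$ on $\B(y,\varrho)$. Indeed, $P_\Cn$ maps this ball into itself, hence into $K$.

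For non-parallel facets $i,j$, we call $\{D_i=D_j=0\}$ the \emph{edge} of the wedge $\Cn_{ij}:=\{D_i\ge0,D_j\ge0\}$. We write $\Pi$ for the projection onto the edge, and $x^*$ for the reflection of $x$ in the bisector $\{D_i=D_j\}$.

\begin{lem}[\textsc{Regularity}]\label{lem:reg}
Let $y\in K$.
\begin{enumerate}
\item[(a)] On $\B(y,2M)$ we have $\|\nabla^2u\|\lesssim\Lambda_2(y)$. If $D_i(y)=\delta_1(y)\le M$, then also $|\partial_{\n_i}u|\lesssim M\Lambda_2(y)$ on this ball.
\item[(b)] If $D_i(y)=D_j(y)=0$ with $i\ne j$, then $|u(x)+u(x^*)-2u(\Pi x)|\lesssim M^2\Lambda_3(y)$ for $x\in\B(y,2M')$.
\end{enumerate}
\end{lem}

This lemma is proved in Appendix~\ref{app:reg}.

\paragraph{Weighted integrals.} Write $\Lambda:=\Lambda_2$ and $\I:=L^2\ell A(A+(Nh)^{-1/2})$. From \eqref{eq:A} and $\pi\le2\p$ we get $\pi(\delta_1\le M)\lesssim AM$ and, for $b\ge M$,
\begin{gather*}
\pi(\delta_2\le b)\lesssim A^2b^2,\qquad\pi(\delta_1\le M,\,\delta_2\le b)\lesssim A^2Mb,\\
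\sigma(\delta_2\le b)\lesssim A^2b,\qquad\sigma(\delta_2\le M',\,\delta_3\le b)\lesssim A^3Mb.
\end{gather*}
The second line follows on dividing \eqref{eq:A} by $a_1$ and letting $a_1\to0$. Now split the range of $M+\delta_q$ into $O(\ell)$ dyadic intervals between $M$ and $1/A$, and the remainder, where $(M+\delta_q)^{-1}\le A$. Since $|\nabla\Lambda|\le L^2(M+\delta_2)^{-2}$ and $\sigma(\partial K)\le\Gamma\le A$, we find that
\begin{gather}
\int\Lambda\der\sigma+\frac1M\int_{\delta_1\le M}\Lambda\der\pi+\int(|\nabla\Lambda|+\Gamma\Lambda)\der\pi\lesssim\I,\label{eq:I1}\\
\int_{\delta_2\le M'}\Lambda_3\der\sigma\lesssim MA\I.\label{eq:I2}
\end{gather}
By \eqref{eq:curv}, it follows that $\int\Lambda\Delta\Psi\der\pi\lesssim G\I$. We also have
\begin{equation}
\int\Lambda(y)\,|\nabla\Psi(y+v)-\nabla\Psi(y)|\,\pi(\mathrm dy)\lesssim MG\I,\qquad|v|\le M.\label{eq:I3}
\end{equation}
On $\{\delta_1\le M\}$, this follows from \eqref{eq:I1} and $|\nabla\Psi|\le G$. Elsewhere the segment $[y,y+v]$ lies in $K$. For almost every such $y$, the difference of gradients is then at most $M\int_0^1\Delta\Psi(y+tv)\der t$, and $\Lambda\pi$ changes by at most a constant factor along the segment.

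\paragraph{Drift terms.} For $y\in K$ and almost every $x\in\B(y,M)$, we claim that
\begin{equation}
|\nabla u(\Rf x)-\nabla u(y)|\lesssim M\Lambda(y),\qquad|\nabla U(x)-\nabla u(\Rf x)|\lesssim M\Lambda(y),\label{eq:loc}
\end{equation}
and that the second difference vanishes if $\delta_1(y)>M$. The first bound follows from Lemma~\ref{lem:reg}(a). The second is trivial if $\delta_2(y)\le M$, because then $M\Lambda(y)\ge1$. Otherwise $\Rf$ acts on the ball as the mirror map of a single half-space. The difference is then zero for $x$ inside $K$, and has norm $2|\partial_{\n_i}u(\Rf x)|$ for $x$ outside $K$, so Lemma~\ref{lem:reg}(a) applies again.

By \eqref{eq:loc} and \eqref{eq:tail}, $|H_sU-u|\lesssim M^2\Lambda$ on $K$ for $s\le h$. Integration by parts gives
\begin{equation}
|I_s-I_0|=\Big|\int(H_sU-u)\,\partial_\n\Psi\der\sigma+\int(H_sU-u)\big(|\nabla\Psi|^2-\Delta\Psi\big)\der\pi\Big|\lesssim M^2G\I.\label{eq:Is}
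\end{equation}

Next let $Y\sim\pi$ and $X:=Y+\sqrt{2h}\,\zeta$, and put $\xi:=\nabla u(\Rf X)-\nabla u(Y)$ and $\xi':=\nabla\Psi(X)-\nabla\Psi(Y)$. Then
\[
I'-I_0=\E\ip\xi{\nabla\Psi(Y)}+\E\ip\xi{\xi'}+\E\ip{\nabla u(Y)}{\xi'}.
\]
In the first two terms, the event $|\zeta|>L$ contributes $O(Ge^{-10\ell})=O(M^2G\I)$. By \eqref{eq:loc} and \eqref{eq:I1}, the first term equals $I_h-I_0+O(M^2G\I)$. By \eqref{eq:loc} and \eqref{eq:I3}, the second is $O(M^2G\I)$. With $\Xi:=H_h\Psi-\Psi$, the third term equals
\[
\int\ip{\nabla u}{\nabla\Xi}\der\pi=\int\Xi\,\partial_\n u\der\sigma+\int\Xi\,\big(\ip{\nabla u}{\nabla\Psi}-\Delta u\big)\der\pi.
\]
The boundary integral is $O(M^2G\I)$, because $|\Xi|\le GM$ and $|\partial_\n u|\lesssim M\Lambda$. The last bracket is $O(d\Lambda)$. Moreover, with $v=\sqrt{2h}\,\zeta$,
\[
\Xi(y)=\E\int_0^1\ip{\nabla\Psi(y+tv)-\nabla\Psi(y)}{v}\der t.
\]
So $\int\Lambda|\Xi|\der\pi\lesssim M^2G\I$ by \eqref{eq:I3}, \eqref{eq:tail} and \eqref{eq:I1}. Together with \eqref{eq:Is}, this gives $|I'-I_0|\lesssim dM^2G\I$.

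Finally, $hG\le M$, so Lemma~\ref{lem:reg}(a) and \eqref{eq:tail} give $|\mathrm{Rem}|\lesssim h^2G^2(\int\Lambda\der\pi+h^{-1/2}e^{-10\ell})\lesssim h^2G\I$. The drift terms are therefore $O(hdM^2G\I)$.

\paragraph{Wall term.} Fix $s\le h$. For $p$ in the relative interior of a facet, define
\[
\omega(p):=\E\big[\ip\zeta\n\big(U(p+\sqrt{2s}\,\zeta)-U(p)\big);\,|\zeta|\le L\big].
\]
Then $|\omega|\le M$, and $\partial_\n H_sU=\omega/\sqrt{2s}+O(h\Gamma^2)$ by \eqref{eq:tail}. By symmetry, $\omega(p)=0$ if $K$ coincides with a half-space in $\B(p,M)$.

For each pair of non-parallel facets, let
\[
\Sigma_{ij}:=\big\{p\in\partial\Cn_{ij}:\ |p-\Pi p|\le M',\ D_l(\Pi p)\ge3M'\text{ for all }l\ne i,j\big\}.
\]
On this set, $D_i,D_j\le M'$ and all other $D_l\ge2M'$. So the sets $\Sigma_{ij}$ are disjoint subsets of $\partial K$, and each is invariant under its own reflection $p\mapsto p^*$. For $p\in\Sigma_{ij}$, put $z:=\Rf_{\Cn_{ij}}(p+\sqrt{2s}\,\zeta)$. The point $\Pi z=\Pi(p+\sqrt{2s}\,\zeta)$ does not depend on $\ip\zeta\n$. Hence, by locality and Lemma~\ref{lem:reg}(b) at $y=\Pi p$,
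\begin{equation}
\omega(p)+\omega(p^*)=\E\big[\ip\zeta\n\big(u(z)+u(z^*)-2u(\Pi z)\big);\,|\zeta|\le L\big]=O\big(M^2\Lambda_3(p)\big).\label{eq:pair}
\end{equation}
Since $|\pi(p^*)/\pi(p)-1|\lesssim GM\le M\Lambda_3(p)$, pairing $p$ with $p^*$ gives
\[
\Big|\int_{\Sigma_{ij}}\omega\der\sigma\Big|\lesssim M^2\int_{\Sigma_{ij}}\Lambda_3\der\sigma.
\]

Now suppose that $\omega(p)\ne0$ and that $p$ lies in no $\Sigma_{ij}$. Then $\delta_2(p)\le M<r$, so the two nearest facets $i,j$ are not parallel. We claim that $\delta_3(p)\le4M'$. Otherwise $K$ coincides with $\Cn_{ij}$ in $\B(p,M)$. The wedge coincides with a half-space in the ball of radius $|p-\Pi p|\sin\alpha_K$ around $p$. Thus $\omega(p)\ne0$ forces $|p-\Pi p|\le M'$, and then $p\in\Sigma_{ij}$, a contradiction. The claim gives $|\omega(p)|\le M\lesssim M^2\Lambda_3(p)$.

By \eqref{eq:I2}, we conclude that $|\int\omega\der\sigma|\lesssim M^3A\I$. Substituting all these bounds into \eqref{eq:dec} gives
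\[
|\Df(u)|\lesssim\sqrt h\,M^3A\I+h^2\Gamma^3+hdM^2G\I\lesssim d^3\ell^4A^2\big(A+(Nh)^{-1/2}\big)h^2,
\]
which proves (ii).\qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Part (b) rests on the following planar estimate, which is proved in Appendix~\ref{app:wedge}. We call a function on $\R^2$ \emph{symmetric} if it is even in the second coordinate.

\begin{lem}[\textsc{Symmetric functions in a wedge}]\label{lem:wedge}
Let $\Omega:=\{x\in\R^2:|\arg x|\le\alpha\}$ with $0<\alpha<\pi/2$, and let $s_1,s_2,\ldots\in[1/2,1]$. For a symmetric function $\psi$ with $|\psi|\le1$, put $v_1:=H_{s_1}\psi$ and $v_{k+1}:=H_{s_{k+1}}(v_k\circ\Rf_\Omega)$. Then
\[
|v_k(x)-v_k(0)|\le C_\alpha\frac{1+|x|^2}k,\qquad x\in\R^2,\ k\ge1,
\]
where $C_\alpha$ is bounded by a universal polynomial in $1/\alpha$.
\end{lem}

\paragraph{A local expansion.} In case (a), let $q=2$ and let $\Cn$ be the half-space of a facet with $D_i(y)=\delta_1(y)$. In case (b), let $q=3$ and $\Cn=\Cn_{ij}$. Let $n$ be the largest integer in $[1,N]$ with $4M'\sqrt n\le\min(\delta_q(y),1/\Gamma)$, and let $n=1$ if there is none. Put $\varrho:=4M'\sqrt n$. Then
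\begin{equation}
\varrho\le1/\Gamma,\qquad n\le e^\ell,\qquad\frac L{\sqrt{nh}}+\Gamma\ell\lesssim\Lambda_q(y).\label{eq:n}
\end{equation}
If $n\ge2$, then $\Rf=\Rf_\Cn$ on $\B(y,\varrho)$. Let $\chi(x)$ equal $|x-y|$ outside this ball and zero inside it.

Define the $1$-Lipschitz functions $\phi_N:=\phi$ and $\phi_m:=Q_{\eta_m}\phi_{m+1}$, and the Markov operators
\[
V_m\psi:=(H_{\eta_m}\psi)\circ\Rf_\Cn,\qquad B_m:=H_hV_1\cdots V_{m-1}.
\]
For $m<n$, the error $e_m:=\phi_m-V_m\phi_{m+1}$ satisfies $|e_m|\le|S_{\eta_m}-\Rf_\Cn|\le hG+2\chi$ by \eqref{eq:ref}. Telescoping gives $u=B_n\phi_n+\sum_{m<n}B_me_m$. For $m<n$, let $\psi_m$ be $e_m$ truncated to $[-hG,hG]$. Let $\psi_n:=\phi_n\circ P_{\B(y,\varrho)}-\phi_n(y)$, which is $1$-Lipschitz. Then
\begin{equation}
u=\phi_n(y)+B_n\psi_n+\sum_{m=1}^{n-1}B_m\psi_m+\rho,\qquad|\psi_n|\le\varrho,\qquad|\psi_m|\le hG\quad(m<n).\label{eq:exp}
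\end{equation}
The remainder $\rho$ is a sum of $n$ terms $B_m\psi$ with $m\le n$ and $|\psi|\le2\chi$.

The map $\Rf_\Cn$ does not increase the distance to $y$, and the law of $|x+\zeta|$ is stochastically increasing in $|x|$. For $z\in\B(y,2M')$, the distance to $y$ under $B_m(z,\cdot)$ is therefore stochastically dominated by
\[
|z-y|+\sqrt{2nh}\,|\zeta|\le\frac\varrho2+\frac{\varrho|\zeta|}{4L}.
\]
By \eqref{eq:tail}, $B_m\chi^2(z)\lesssim\varrho^2e^{-10\ell}$. Differentiating the Gaussian kernel gives $\|\nabla^kH_h\psi\|\lesssim h^{-k/2}(H_h\psi^2)^{1/2}$ for $k=0,1,2$. Hence
\begin{equation}
\|\nabla^k\rho\|\lesssim nh^{-k/2}\varrho\,e^{-5\ell}\le h^{1-k/2}\Gamma\quad\text{on }\B(y,2M'),\qquad k=0,1,2.\label{eq:rho}
\end{equation}

\paragraph{Proof of (a).} Every function $V_m\psi$ is even across $\partial\Cn$, and $V_m=H_{\eta_m}$ on even functions. So, for $m\ge2$, the function $B_m\psi=H_tV_{m-1}\psi$ is even, where $t\ge mh/2$. Also $B_1=H_h$. The standard bounds $\|\nabla^2H_t\psi\|\lesssim\|\psi\|_\infty/t$ and $\|\nabla^2H_t\psi\|\lesssim\operatorname{Lip}(\psi)/\sqrt t$, together with \eqref{eq:n}--\eqref{eq:rho}, give
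\[
\|\nabla^2u\|\lesssim\frac1{\sqrt{nh}}+\sum_{m<n}\frac Gm+\Gamma\lesssim\Lambda_2(y)\quad\text{on }\B(y,2M).
\]
Suppose that $\delta_1(y)\le M$, and let $y'$ be the projection of $y$ onto $\partial\Cn$. Even functions have zero normal derivative at $y'$, so only $\rho$ and the term with $B_1$ contribute to $\partial_{\n_i}u(y')$. If $n\ge2$, these are $O(\sqrt h\,\Gamma)$. If $n=1$, we use $|\nabla u|\le1\lesssim\sqrt h\,\Lambda_2(y)$. The Hessian bound extends the estimate from $y'$ to $\B(y,2M)$.

\paragraph{Proof of (b).} The operator $B_m$ is the product of a Gaussian kernel along the edge and a planar operator. After rescaling by $\sqrt h$, the latter is the operator $\psi\mapsto v_m$ of Lemma~\ref{lem:wedge}, and it commutes with $x\mapsto x^*$. We average $\psi$ along the edge, symmetrize it, and apply that lemma to get
\[
|B_m\psi(x)+B_m\psi(x^*)-2B_m\psi(\Pi x)|\lesssim\frac{M^2}{mh}\|\psi\|_\infty,\qquad x\in\B(y,2M').
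\]
By \eqref{eq:n}--\eqref{eq:rho},
\[
|u(x)+u(x^*)-2u(\Pi x)|\lesssim M^2\Big(\frac\varrho{nh}+G\ell\Big)+h\Gamma\lesssim M^2\Lambda_3(y),
\]
as claimed.\qed

\section{Proof of Lemma~\ref{lem:wedge}}\label{app:wedge}

We compare the chain with reflected Brownian motion at large scales, in the spirit of the regularity theory of \cite{AL87}, and return to unit scale with Lemma~\ref{lem:grad}. In this proof, $C$, $1/c$ and all implied constants are bounded by polynomials in $1/\alpha$. Write $\Rf:=\Rf_\Omega$, and note that $|\Rf x|=|x|$. Each $v_k$ is symmetric and Lipschitz. Put
\[
a_k:=\sup_{x\in\R^2}\frac{|v_k(x)-v_k(0)|}{1+|x|^2}\le2,\qquad\bar a_k:=\max_{i\le k}\,i\,a_i.
\]
We must bound $\bar a_k$ uniformly in $k$.

\paragraph{Step 1: the Neumann kernel.} Let $\mathsf N_t$ be the Neumann heat semigroup of $\Omega$. On symmetric functions, it acts as the Neumann semigroup of the half-wedge $\{0\le\arg x\le\alpha\}$. Separation of variables (cf.\ \cite[Chapter XIV]{CJ59}) gives the kernel of the latter:
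\[
\kappa_t(x,y)=\frac{e^{-(|x|^2+|y|^2)/4t}}{2\alpha t}\Big[\mathrm I_0(z)+2\sum_{l\ge1}\mathrm I_{l\pi/\alpha}(z)\cos\frac{l\pi\arg x}\alpha\cos\frac{l\pi\arg y}\alpha\Big],\qquad z:=\frac{|x||y|}{2t}.
\]
For $z>0$, the modified Bessel function $\mathrm I_\beta(z)$ is positive and decreasing in $\beta\ge0$, and $\mathrm I_0(z)+2\sum_{l\ge1}\mathrm I_{2l}(z)=\cosh z$ \cite{DLMF}. Since $\pi/\alpha\ge2$ and $\mathrm I_0\ge1$, the bracket differs from $1$ by at most $\cosh z-1$. This is the only place where symmetry is used. It follows that $\kappa_t\le1/(2\alpha t)$ and that, for $|x|^2\le t$,
\[
|\kappa_t(x,y)-\kappa_t(0,y)|\lesssim|x|^2t^{-2}e^{-|y|^2/8t}.
\]
Therefore, for every symmetric function $e$ and every $x\in\Omega$,
\begin{equation}
|\mathsf N_te(x)-\mathsf N_te(0)|\lesssim\min\Big(\frac{|x|^2}t\|e\|_\infty,\ \frac{|x|^{1/2}}{t^{5/4}}\|e\|_{L^1(\Omega)}\Big).\label{eq:N}
\end{equation}

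\paragraph{Step 2: comparison inside the wedge.} Let $x\in\Omega$ and $s\in[1/2,1]$. In the open ball of radius $|x|\sin\alpha$ around $x$, the wedge coincides with the half-plane of its nearer side. In a half-plane, reflected Brownian motion is the image of Brownian motion under the mirror map. So the law of $\Rf(x+\sqrt{2s}\,\zeta)$ and the law $\mathsf N_s(x,\cdot)$ can be coupled to agree unless a Brownian path leaves this ball. That event has probability $O(e^{-c|x|^2})$. Under both laws, the modulus is distributed as $|x+\sqrt{2s}\,\zeta|$. By the Cauchy--Schwarz inequality, the symmetric function $e_k:=v_{k+1}-\mathsf N_{s_{k+1}}v_k$ therefore satisfies $|e_k(x)|\lesssim a_ke^{-c|x|^2}$ on $\Omega$, with a smaller $c$.

On $\Omega$, we have
\[
v_k=\mathsf N_{s_2+\dots+s_k}v_1+\sum_{i=1}^{k-1}\mathsf N_{s_{i+2}+\dots+s_k}e_i.
\]
We apply \eqref{eq:N} to each term, and use the supremum norm when the time is zero. This gives
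\[
|v_k(x)-v_k(0)|\lesssim\frac{1+|x|^2}k+(1+|x|)^{1/2}\sum_{i<k}\frac{a_i}{(k-i)^{5/4}},\qquad x\in\Omega.
\]
The last sum is $O(\bar a_k/k)$. Outside $\Omega$, we use the definition of $a_k$. Thus, for all $x\in\R^2$,
\begin{equation}
k|v_k(x)-v_k(0)|\lesssim1+|x|^2+\bar a_k(1+|x|)^{1/2}+\bar a_k(1+|x|^2)\mathbf 1\{x\notin\Omega\}.\label{eq:large}
\end{equation}

\paragraph{Step 3: the chain leaves the wedge only near the apex.} Let $Y_0=x$ and $Y_i=\Rf(Y_{i-1}+\xi_i)$. Here the $\xi_i$ are independent centered Gaussian vectors, each with covariance $2sI$ for some $s\in[1/2,1]$. With $m_0:=\lceil\pi/\alpha\rceil$, we claim that
\begin{equation}
\sup_{x\in\R^2}\E_x\big[(1+|Y_m|^2)^2;\,Y_m\notin\Omega\big]\lesssim1,\qquad m\ge m_0.\label{eq:out}
\end{equation}
By the Markov property, it suffices to treat $m=m_0$. The map $\Rf$ sends the angle $\vartheta=|\arg x|$ to $\vartheta$ if $\vartheta\le\alpha$, to $|2\alpha-\vartheta|$ if $\alpha\le\vartheta\le\alpha+\pi/2$, and to $\pi-\vartheta$ otherwise. In every case, the new angle is at most $\max(\alpha,\vartheta-2\alpha)$.

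Put $\xi_{\max}:=\max_{i\le m_0}|\xi_i|$. If $\xi_{\max}<|x|\sin\alpha/(2m_0)$, then $|Y_i|\ge|x|/2$ for $i\le m_0$, and each increment changes the angle by at most $\alpha$. Each step then lowers the angle by at least $\alpha$ or ends in $\Omega$, so $Y_{m_0}\in\Omega$. On the event $Y_{m_0}\notin\Omega$, we therefore have $|Y_{m_0}|\le|x|+m_0\xi_{\max}\lesssim\xi_{\max}$. This proves \eqref{eq:out}.

\paragraph{Step 4: conclusion.} Let $m\ge m_0$. We have $v_{k+m}(x)=\E_xv_k(Y_m)$ for a chain as in Step 3. Since $\Rf$ preserves the modulus, $|Y_m|$ has the law of $|x+\xi_1+\dots+\xi_m|$. By \eqref{eq:large} and \eqref{eq:out},
\[
\Upsilon(x):=\sup_{|x'|\le|x|}\Big(\E_{x'}\big(v_k(Y_m)-v_k(0)\big)^2\Big)^{1/2}\lesssim\frac{m+|x|^2+\bar a_k\,m^{1/4}(1+|x|)^{1/2}}k.
\]
Lemma~\ref{lem:grad} along the segment $[0,x]$, together with the triangle inequality, gives
\[
|v_{k+m}(x)-v_{k+m}(0)|\le\min\big(2,|x|/\sqrt m\big)\,\Upsilon(x).
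\]
Dividing by $1+|x|^2$, we obtain
\[
k\,a_{k+m}\le Cm+Cm^{-1/4}\bar a_k,
\]
with $C\ge1$ independent of $k$ and $m$. Fix $m:=\max(m_0,\lceil(4C)^4\rceil)$. For $k\ge m$, the last inequality yields $(k+m)a_{k+m}\le2Cm+\bar a_k/2$. Since $\bar a_{2m}\le4m$, induction gives $\bar a_k\le4Cm$ for all $k$.\qed

\end{document}
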